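# THE PRICE OF SPARE ACTUATORS: TIGHT STEP BOUNDS FOR FITTED AND PINNED ACTION-COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In action-coordinates, control means steering a latent $z\in\mathbb R^\ell$ to the origin through a gain $B\in\mathbb R^{\ell\times d}$. If the gain is known and square, a closed-form policy does so in the fewest steps possible. If it is unknown and wide, steps are lost, and we determine how many. We study noise-free latents, box-bounded actions and exact arrival, from starts within $N\ge1$ optimal steps of the target.

With a *fitted* gain, the best randomized controller loses $\Theta(\min\{d,\ \ell+N^{2/3}d^{1/3}\})$ steps in worst-case expectation. A probing budget of order $d$ is therefore necessary only if $\ell$ or $N$ is at least of order $d$. With a *pinned* gain, which we model by an encoder that returns the pseudoinverse action $B^+z$, the best controller loses $\Theta(\min\{\ell,\ d-\ell,\ d^{1/3},\ N^{2/5}d^{1/5}\})$ steps for $\ell<d$. The closed-form policy can lose order $N\sqrt d$. Both characterizations hold up to absolute constant factors and one additive step, and the lower bounds allow unlimited memory and computation.

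## 1 INTRODUCTION

Action-coordinate world models (Anonymous, 2026) replace planning by linear algebra. An encoder maps observations to a latent that actions translate, and the policy scales the pseudoinverse action into the action set. This policy is step-optimal when the latent has as many coordinates as the system has actuators. Two costs remain outside that guarantee. The gain depends on an unobserved context, so it is either fitted from at least $d$ probing steps or pinned to the identity and left to the encoder. Moreover, with spare actuators, as when five magnets steer four beam parameters, the pseudoinverse need not point along a fastest route.

We ask how much of these costs a better controller could remove. It can remove a polynomial factor of each, and a polynomial cost remains. When the latent is small and the target is near, about $d^{1/3}$ steps replace the $d$ probing steps. A controller that reads only pseudoinverse actions can arrive within $O(d^{1/3})$ steps of the optimum from any distance, but it can be forced to spend order $d^{1/5}$ steps on a target that is one step away.

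Section 2 determines the optimal overhead for fitted gains, and Section 3 does so for pinned gains. The proofs are in Sections A and B.

### 1.1 Problem formulation

An *instance* is a gain $B\in\mathbb R^{\ell\times d}$ of rank $\ell$ together with a start $z_0\neq0$. The latent evolves as

$$z_{t+1}=z_t+Ba_t,\qquad a_t\in\mathcal A:=[-1,1]^d,$$

and $T:=\min\{t:z_t=0\}$ is the arrival time. Every instance arises from an anchored action-coordinate system: take $f(s,a)=s+a$ on $\mathbb R^d$, the chart $g(s)=Bs$ and the reward $-\|g(s)\|_2$. With

$$\|z\|_B:=\min\{\|a\|_\infty:Ba=z\},$$

the smallest possible arrival time is $\lceil\|z_0\|_B\rceil$, because sums of $n$ actions fill exactly $n\mathcal A$ (Anonymous, 2026, Theorem 2 and Lemma 4).

**Definition 1 (Controllers).** A *fitted controller* chooses $a_t$ as a measurable function of $z_0,\dots,z_t$ and a random seed. A *pinned controller* chooses it as a measurable function of $v_0,\dots,v_t$ and a random seed, where $v_t:=B^+z_t$. Both know $\ell$ and $d$, and neither knows $B$.

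The pinned class is our idealization of a model with latent width $d$ and identity gain, which Anonymous (2026) also runs on over-actuated tasks. Among encoders $\Lambda z$ with $\Lambda\in\mathbb R^{d\times\ell}$, the pinned dynamics loss $\mathbb E\|\Lambda Ba-a\|_2^2$ under isotropic actions is proportional to $\|\Lambda B-I\|_F^2$. Its unique minimizer is $\Lambda=B^+$. We grant this encoder in every context and do not charge for its history window.

**Definition 2 (Overhead).** For $N\ge1$, the *overhead* of a class of controllers is

$$\inf_{\text{controller}}\ \ \sup_{\|z_0\|_B\le N}\ \Big(\mathbb E[T]-\lceil\|z_0\|_B\rceil\Big),$$

where the supremum runs over instances and the expectation over the seed. We write $\Delta_{\rm fit}$ and $\Delta_{\rm pin}$ for the two classes.

The notation $x\asymp y$ means that $x/y$ lies between two positive absolute constants.

### 1.2 Related work

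Distributing a command over redundant, bounded actuators is the subject of control allocation. It is classical there that a generalized inverse misses part of the attainable set (Durham, 1993), and the remedies optimize over a known gain (Bodson, 2002). Black-box control (Chen & Hazan, 2021) and linear bandits (Rusmevichientong & Tsitsiklis, 2010) price an unknown linear map by regret. We price it by the arrival time, jointly in the distance, the rank and the number of actuators.

Random subspaces that retain a large part of the cube go back to Kashin (1977) and Garnaev & Gluskin (1984). The classical estimates for an $n$-dimensional subspace carry a factor $\sqrt{\log(ed/n)}$. We need to retain only an $\ell$-dimensional image of the cube. We avoid the logarithm by combining dense probes with the hashing of Charikar et al. (2002), analyzed by the small-ball method (Koltchinskii & Mendelson, 2015).

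Computing a fastest route is $\ell_\infty$ regression. Reweighted least squares approximates it in about $d^{1/3}$ solves (Christiano et al., 2011; Ene & Vladu, 2019), and Lee et al. (2013) work with one fixed projection. The closest results concern games between a ball and a simplex. Karmarkar et al. (2026) solve these with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products, spending queries to learn the directions that obstruct progress. This is optimal up to logarithms for deterministic algorithms (Kornowski & Shamir, 2025) and for randomized ones (Wu & Fang, 2026, building on Braverman et al., 2020). The exponent in our Proposition 2 is therefore not new, and our hard instance uses, as Wu & Fang do, the smallest singular value of a square random matrix. We add the closed-loop problem, in which learning and moving share one budget, and arguments that lose no logarithm on either side.

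## 2 FITTED GAINS

### 2.1 The optimal overhead

Determining $B$ takes $d$ transitions. Reaching the target can take far fewer.

**Theorem 1 (Fitted overhead).** *In the setting of Section 1.1, for all $1\le\ell\le d$ and $N\ge1$,*

$$1+\Delta_{\rm fit}\ \asymp\ \min\{d,\ \ell+N^{2/3}d^{1/3}\}.$$

*The upper bound is attained by a controller that does not know $N$. The lower bound holds already for gains with orthonormal rows.*

Intuitively, $t$ actions reveal a fraction $t/d$ of the squared norm of a random row of $B$. The controller then moves at a fraction $\sqrt{t/d}$ of the optimal speed and covers a distance of order $t^{3/2}/\sqrt d$. Randomness is essential, since deterministic controllers lose order $d$ steps (Remark 1).

### 2.2 Probing without identification

The upper bound needs this speed for every gain and in every latent direction, from a number of probes that may be only proportional to $\ell$. We use two kinds of probes. Let $G\in\{\pm1\}^{n\times d}$ have independent uniform signs. Independently, let $S\in\{0,\pm1\}^{n\times d}$ have independent columns, each with one uniform sign in a uniformly chosen row.

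**Proposition 1 (Probing subspace).** *There are absolute constants $C_0\in\mathbb N$ and $C_1$ with the following property. Let $C_0\ell\le n\le d$, and let $V$ be the span of the rows of $G$ and $S$. For every fixed $B$ of rank $\ell$, with probability at least $3/4$,*

$$B\mathcal A\ \subseteq\ C_1\sqrt{d/n}\ \,B(V\cap\mathcal A).$$

The dense probes handle latent directions that depend on few actuators. The sparse probes handle those that depend on many. Their supports are disjoint, so all of them can run at full strength in the same step.

## 3 PINNED GAINS

### 3.1 The optimal overhead

A pinned controller observes the dynamics $v_{t+1}=v_t+Pa_t$, where $P:=B^+B$ is an unknown orthogonal projection. The closed-form policy $a_t=-v_t/\max\{1,\|v_t\|_\infty\}$ belongs to this class. For every rank $\ell<d$, it can need $\lceil N(1+\sqrt d)/2\rceil$ steps from distance $N$ (Example 1).

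**Theorem 2 (Pinned overhead).** *In the setting of Section 1.1, for all $1\le\ell<d$ and $N\ge1$,*

$$1+\Delta_{\rm pin}\ \asymp\ \min\{\ell,\ d-\ell,\ d^{1/3},\ N^{2/5}d^{1/5}\}.$$

*The upper bound is attained, almost surely, by a controller that does not know $N$. The lower bound holds already for gains with orthonormal rows, and even if the controller also observes $z_t$.*

The lower bound covers clipping, momentum and every other way of processing the sequence of pseudoinverse actions. It also survives a bounded number of model evaluations per step (Remark 2).

**Corollary 1 (Competitive ratios).** *For $1\le\ell<d$, the smallest achievable worst-case ratio $\mathbb E[T]/\lceil\|z_0\|_B\rceil$ is of order $\ell+d^{1/3}$ for fitted controllers and of order $\min\{\ell,d-\ell,d^{1/5}\}$ for pinned controllers.*

### 3.2 Learning on the way

Call $y\in\mathbb R^d$ a *plan* if $Py=v_0$. Moving along $-y$ reaches the target in $\lceil\|y\|_\infty\rceil$ steps, and the best plan has $\|y\|_\infty=\|z_0\|_B$. A small probe added to each action evaluates $P$ on one vector per step, so the controller can improve its plan while following it.

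**Proposition 2 (Refining a plan).** *There is a deterministic procedure that starts from the plan $v_0$, evaluates $P$ on one vector after another, and after $t\ge1$ evaluations holds a plan $y$ with*

$$\|y\|_\infty\le\Big(1+\big(600\,d^{1/3}/t\big)^{3/2}\Big)\|z_0\|_B .$$

Since $t^{-3/2}$ is summable, the lost speed adds up to $O(d^{1/3})$ steps over a journey of any length. At earlier times, the guaranteed distance covered is of order $t^{5/2}/\sqrt d$, which explains the last term of Theorem 2.

### 3.3 A hidden direction

The hard instance has $m$ strong actuators and many weak ones. The fast route combines the weak actuators along one particular direction. We hide this direction as the intersection of two subspaces in random relative position.

**Proposition 3 (Hidden line).** *Let $X,H\subset\mathbb R^{2m}$ be fixed subspaces of dimensions $m$ and $m+1$. Let $Q$ be a uniformly random orthogonal matrix, and let $u$ be a unit vector spanning $X\cap Q^\top H$. Suppose an algorithm makes $k$ adaptive products with $Q$ or $Q^\top$, where $4(k+1)\le m$, and returns $\hat u$ with $\|\hat u\|_2\le1$. Then*

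$$\mathbb E\langle u,\hat u\rangle^2\le 4(k+1)/m .$$

## 4 CONCLUSION AND LIMITATIONS

We have determined, up to constants, how close fitted and pinned controllers can come to step-optimality with box-bounded actions. Both the probing budget and the closed-form policy can be improved by polynomial factors, and Theorems 1 and 2 show where the improvement ends.

Our controllers assume exact action-coordinates and exact arithmetic, and they solve convex programs. The pinned one uses shrinking probes, which noise would mask. The lower bounds concern exact arrival and the worst start *within* distance $N$. We have not optimized the constants, so the results describe growth in $d$ and make no prediction for a system with five actuators.

## A MATHEMATICAL DETAILS FOR SECTION 2

### A.1 Helper statements

We use three known facts.

**Fact 1** (Dereziński et al., 2026, Theorem 3.1; Shamir, 2026, Lemma 3). If $Q$ is a uniformly random orthogonal matrix, then conditionally on its restriction to a subspace $V$, the map $Q\colon V^\perp\to(QV)^\perp$ is a uniformly random isometry. By induction, this remains true when $V$ grows through adaptive products with $Q$ or $Q^\top$.

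**Fact 2** (Vershynin, 2018, Theorem 4.6.1). There is an absolute $c_0\in(0,1)$ with the following property. For every fixed subspace of dimension at most $c_0n$, with probability at least $1-2e^{-c_0n}$, the matrix $\bar G:=G/\sqrt n$ satisfies $\frac12\|x\|_2\le\|\bar Gx\|_2\le2\|x\|_2$ on that subspace.

**Fact 3** (Kashin, 1977). There is an absolute $c_K>0$ such that, for every $m$, some $F_0\in\mathbb R^{m\times2m}$ with orthonormal rows satisfies $\|F_0^\top x\|_1\ge c_K\sqrt m\,\|x\|_2$ for all $x$. Equivalently, $F_0[-1,1]^{2m}$ contains the Euclidean ball of radius $c_K\sqrt m$.

**Lemma 1 (Averaging).** *Let $t\ge1$ be an integer and $N_0:=\min\{N,t/2\}$. Suppose that, on some random instance, every deterministic controller of a class satisfies $\Pr(\|z_0\|_B\le N_0\text{ and }T>t)\ge1/4$. Then the overhead of the class is at least $t/8$.*

*Proof.* Conditioning on the seed extends the hypothesis to randomized controllers. The excess $T-\lceil\|z_0\|_B\rceil$ is never negative, and on the stated event it is at least $t+1-\lceil t/2\rceil\ge t/2$. Its expectation given $\|z_0\|_B\le N_0$ is thus at least $t/8$, and so is its expectation on some such instance. □

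### A.2 Proofs

*Proof of Proposition 1.* Let $E$ be the row space of $B$, and put

$$\eta:=c_0^2/32,\qquad\gamma:=\min\{\sqrt\eta/10,\ 2^{-14}\},\qquad\delta:=\gamma\sqrt{n/d}.$$

For $b=B^\top y$, the support function of $B\mathcal A$ at $y$ is $\|b\|_1$. By duality, that of $B(V\cap\mathcal A)$ is the $\ell_1$-distance from $b$ to $V^\perp=\ker G\cap\ker S$. The claim with $C_1=1/\gamma$ therefore follows once we exclude

$$x=b+h\in\ker G\cap\ker S,\qquad b\in E,\quad\|b\|_1=1,\quad\|h\|_1\le\delta.\tag{1}$$

We measure how spread out a vector is by $\Psi(b):=\sum_i\min\{|b_i|,1/n\}$, which is 1-Lipschitz in $\ell_1$.

*Step 1: the dense probes force $\Psi(b)\ge2/3$.* Let $s:=\lfloor\eta n^2/d\rfloor$. We claim that, with probability at least $1-2e^{-c_0n/2}$, the lower inequality of Fact 2 holds for all sums of a vector in $E$ and an $s$-sparse vector, and the upper inequality holds for all $(s+1)$-sparse vectors. Take $C_0\ge2/c_0$.

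If $s=0$, apply Fact 2 to $E$ and note that the columns of $\bar G$ are unit vectors. If $s\ge1$, then $s+1\le2\eta n^2/d\le c_0n/2$, so Fact 2 applies to each $E+\mathbb R^I$ with $|I|=s+1$. A union bound proves the claim, because $\log(ey)\le2\sqrt y$ gives

$$\log\binom d{s+1}\le(s+1)\log\frac{ed}{s+1}\le2\sqrt{(s+1)d}\le\frac{c_0n}2 .$$

Assume this event and (1). Write $h=h'+h''$, where $h'$ keeps the $s$ entries of largest modulus. Then $\|h''\|_\infty\le\delta/(s+1)$ and $\|h''\|_1\le\delta$. Hence $h''$ is a convex combination of $(s+1)$-sparse vectors of Euclidean norm $\mu:=\delta/\sqrt{s+1}$. It follows that $\|h''\|_2\le\mu$ and

$$\|b+h'\|_2\le2\|\bar G(b+h')\|_2=2\|\bar Gh''\|_2\le4\mu .$$

Thus $\|x\|_2^2\le25\mu^2\le25\gamma^2/(\eta n)\le1/(4n)$. Since $\min\{r,1/n\}\ge r-nr^2$ for $r\ge0$,

$$\Psi(b)\ge\Psi(x)-\delta\ge\|x\|_1-n\|x\|_2^2-\delta\ge\tfrac34-2\delta\ge\tfrac23 .$$

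*Step 2: spread vectors meet many sparse probes.* Let $I_1,\dots,I_n$ be the supports of the rows of $S$, which partition the actuators. The function $\Phi(b):=\sum_j\min\{\|b_{I_j}\|_1,1/n\}$ is also 1-Lipschitz in $\ell_1$. Fix $b$ with $\|b\|_1=1$ and put $p_i:=\min\{n|b_i|,1\}$. The $j$-th term of $\Phi(b)$ is

$$\frac1n\min\Big\{\sum_{i\in I_j}p_i,\,1\Big\}\ \ge\ \frac1n\Big(1-\prod_{i\in I_j}(1-p_i)\Big).$$

Taking expectations gives $\mathbb E\Phi(b)\ge1-\prod_i(1-p_i/n)\ge1-e^{-\Psi(b)}\ge\Psi(b)/2$.

Moving actuator $i$ to another row changes $\Phi(b)$ by at most $p_i/n$, and $\sum_i(p_i/n)^2\le1/n$. By McDiarmid's inequality, $\Phi(b)\ge\Psi(b)/2-1/30$ except with probability $e^{-n/450}$. The $\ell_1$ unit sphere of $E$ has a $\frac1{30}$-net of at most $61^\ell$ points. Except with probability $61^\ell e^{-n/450}$, we therefore have $\Phi(b)\ge\Psi(b)/2-1/12$ on the whole sphere.

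On this event, $\Psi(b)\ge2/3$ implies $\Phi(b)\ge1/4$, so at least $n/8$ rows have $\|b_{I_j}\|_1\ge1/(8n)$. At most $n/16$ rows have $|I_j|>16d/n$. By Cauchy–Schwarz, at least $n/16$ rows satisfy

$$\|b_{I_j}\|_2\ge2\zeta,\qquad\zeta:=\frac1{64\sqrt{nd}}.\tag{2}$$

*Step 3: the signs do not cancel.* Condition on the partition, so that the rows of $S$ are independent. Let $Z(b)$ count the rows with $|(Sb)_j|\ge\zeta$. The fourth moment of a sum with random signs is at most three times its squared variance. By the Paley–Zygmund inequality, each row satisfying (2) is counted with probability at least $3/16$. Hence $\mathbb EZ(b)\ge3n/256$ for every $b$ on the sphere with $\Psi(b)\ge2/3$.

Each set $\{r:|\langle r,b\rangle|\ge\zeta\}$ with $b\in E$ is a union of two half-spaces with normals in $E$. By Sauer's lemma, these sets induce at most $(en/(\ell+1))^{2(\ell+1)}$ patterns on $n$ points. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables, which need only independence of the rows, give

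$$\mathbb E\sup_{b\in E}|Z(b)-\mathbb EZ(b)|\le C\sqrt{\ell n\log(en/\ell)}$$

with an absolute $C$. For large $C_0$, Markov's inequality bounds the supremum by $n/256$ with probability at least $7/8$.

For large $C_0$, the events of the three steps hold together with probability at least $3/4$. On them, (1) implies $Z(b)\ge n/128$, so $\|Sb\|_1\ge2^{-13}\sqrt{n/d}>\delta$. But $\|Sb\|_1=\|Sh\|_1\le\|h\|_1\le\delta$, a contradiction. □

*Proof of Theorem 1, upper bound.* Applying a probe $w\in\mathcal A$ and then $-w$ reveals $Bw$ and restores $z_0$. The controller runs rounds of sizes $n=C_0\ell,\ 2C_0\ell,\ 4C_0\ell,\dots$

- If $n<d$, it draws fresh $G$ and $S$ and probes their rows in $4n$ steps, which determines $B$ on $V$. If some $y\in V$ has $By=z_0$ and $\|y\|_\infty\le n$, it applies $-y/n$ for $n$ steps and arrives. Otherwise it starts the next round.
- If $n\ge d$, it probes the $d$ unit vectors and then moves step-optimally.

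If the last round has size $n$, the excess $T-\lceil\|z_0\|_B\rceil$ is at most $\min\{9n,10d\}$. By Proposition 1, every round of size at least

$$n^*:=\max\{C_0\ell,\ (C_1N)^{2/3}d^{1/3}\}$$

is the last with conditional probability at least $3/4$. The first such size is at most $2n^*$. The expected size of the last round is therefore at most $2n^*\sum_{i\ge0}2^i4^{-i}=4n^*$. □

*Proof of Theorem 1, lower bound.* We first show $1+\Delta_{\rm fit}\ge\ell$, following the one-sided argument of Dereziński et al. (2026). Let $B=(Q\ \ 0)$ with $Q$ uniformly random orthogonal of size $\ell$, and let $z_0=e_1$. Then $\|z_0\|_B\le1$. Let $V_t\subseteq\mathbb R^\ell$ be spanned by the first blocks of $a_0,\dots,a_{t-1}$. Arrival at time $t$ requires $e_1\in QV_t$.

Suppose $e_1\notin QV_t$ and $\dim V_t\le\ell-2$. By Fact 1, a new orthogonal direction has a uniform image on the unit sphere of $(QV_t)^\perp$. That image is almost surely not parallel to the projection of $e_1$, so $e_1\notin QV_{t+1}$. Hence $T\ge\ell$ almost surely. This proves the theorem if $\ell>d/2$.

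Now let $\ell\le d/2$ and $d':=d-\ell+1\ge d/2$. Put

$$t:=\big\lfloor\min\{d,\ N^{2/3}d^{1/3}\}/130\big\rfloor,\qquad N_0:=\min\{N,t/2\}.$$

It remains to show $\Delta_{\rm fit}\ge t/8$, and we may assume $t\ge1$. Either value of $N_0$ gives $t^3<N_0^2d/32$. Take $B=\operatorname{diag}(b^\top,I_{\ell-1})$ with $b$ uniform on the unit sphere of $\mathbb R^{d'}$, and $z_0=\frac12N_0\sqrt{d'}\,e_1$.

We have $\|b\|_1\le\sqrt{d'}$ and $\mathbb E\|b\|_1\ge\sqrt{2d'/\pi}$. Thus $\|b\|_1\ge\sqrt{d'}/2$, and hence $\|z_0\|_B\le N_0$, with probability at least $1/2$.

Let $\Pi$ project onto the span of the first blocks of $a_0,\dots,a_{t-1}$. By rotation invariance, the coordinates of $b$ in an adaptively chosen orthonormal basis again form a uniform unit vector. So $\mathbb E\|\Pi b\|_2^2\le t/d'$, and $\|\Pi b\|_2\le2\sqrt{t/d'}$ with probability at least $3/4$. In that case, up to time $t$, the first latent coordinate moves by at most

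$$t\sqrt{d'}\,\|\Pi b\|_2\le2t^{3/2}<\tfrac12N_0\sqrt{d'},$$

so $T>t$. Lemma 1 applies. □

### A.3 Remarks

*Remark 1 (Deterministic controllers).* Take $B=\operatorname{diag}(b^\top,I_{\ell-1})$ and $z_0=e_1$. Simulate a deterministic fitted controller for $d-\ell$ steps with the first latent coordinate held fixed. Choose the unit vector $b$ orthogonal to the first blocks of the simulated actions. The simulation is then the true run, so $T\ge d-\ell+1$ although $\|z_0\|_B\le1$. Together with the bound $T\ge\ell$ above, some target one step away takes more than $d/2$ steps.

## B MATHEMATICAL DETAILS FOR SECTION 3

Throughout, $v:=v_0$ and $\nu:=\|z_0\|_B=\min\{\|y\|_\infty:Py=v\}$.

### B.1 Proofs of the upper bound

We first assume a guess $\tau$ for $\nu$. The procedure below keeps its residuals orthogonal, as conjugate gradients do. It also freezes coordinates that reach a threshold, as in the walk of Lovett & Meka (2015).

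**Lemma 2.** *For $\tau>0$ and an integer $k\ge1$, a deterministic procedure returns a plan $y$ after at most $3k$ evaluations of $P$. If $\tau\ge\nu$, then*

$$\|y\|_\infty\le(1+\varepsilon_k)\tau,\qquad\varepsilon_k:=2\sqrt d/k^{3/2}.$$

*Proof.* Let $\rho:=\tau\sqrt{d/k}$. We maintain a set $\mathcal U$ of vectors whose images under $P$ are known, and a sum $s\in\mathbb R^d$. Initially $\mathcal U=\emptyset$ and $s=0$. For $j=1,\dots,2k$:

1. Let $c_j$ be the point of least Euclidean norm in $\{c\in\tau\mathcal A:\langle Pw,c\rangle=\langle w,v\rangle\text{ for all }w\in\mathcal U\}$.
2. Evaluate $r_j:=v-Pc_j$ and add it to $\mathcal U$. Its image is known because $Pr_j=r_j$.
3. If $\|r_j\|_2\le\rho$, *accept* $j$ and add $r_j$ to $s$. For each $i$ with $|s_i|>\rho$ and $e_i\notin\mathcal U$, evaluate $Pe_i$ and add $e_i$ to $\mathcal U$.

Return the mean of $c_j+r_j$ over the accepted $j$. Each of these vectors is a plan, so the mean is one. If a feasible set is empty, the budget would be exceeded, or nothing is accepted, return $v$.

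Let $\tau\ge\nu$. The feasible sets are nested and convex, and all contain a best plan. Define $c_{2k+1}$ and $r_{2k+1}$ by the same rule, for the analysis only. The constraints say that $r_j$ is orthogonal to everything placed in $\mathcal U$ earlier, so the residuals are pairwise orthogonal. Together with the minimality of $c_j$, this gives

$$\|r_j\|_2^2\le\|r_j-r_{j+1}\|_2^2\le\|c_{j+1}-c_j\|_2^2\le\|c_{j+1}\|_2^2-\|c_j\|_2^2 .$$

Summing yields $\sum_{j\le2k}\|r_j\|_2^2\le\tau^2d=k\rho^2$. Hence at least $k$ indices are accepted, and $\|s\|_2^2\le k\rho^2$ throughout.

A coordinate of $s$ changes by at most $\rho$ at a time. Once its modulus exceeds $\rho$, all later residuals vanish there. So $\|s\|_\infty\le2\rho$, and at most $k$ coordinates are frozen, which respects the budget. The output has norm at most $\tau+2\rho/k=(1+\varepsilon_k)\tau$. □

*Proof of Proposition 2.* Let $U$ be the norm of the best plan found so far. We run phases $k=1,4,16,\dots$ and ensure that $U\le(1+2\varepsilon_k)\nu$ after phase $k$. Phase 1 needs no evaluation, since $\|v\|_\infty\le\|v\|_2\le\sqrt d\,\nu$.

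In a later phase, write $\varepsilon:=\varepsilon_k$, so that initially $U\le(1+16\varepsilon)\nu$. Call Lemma 2 fourteen times, each time with $\tau=U/(1+2\varepsilon)$ for the current $U$. If the goal of the phase failed at the end, every call would have had $\tau>\nu$ and would have divided $U$ by at least $(1+2\varepsilon)/(1+\varepsilon)$. But

$$\Big(\frac{1+2\varepsilon}{1+\varepsilon}\Big)^{14}\ge1+\frac{14\varepsilon}{1+\varepsilon}\ge\frac{1+16\varepsilon}{1+2\varepsilon},$$

so the goal holds after all.

The phases up to $k$ use at most $42k\cdot\frac43=56k$ evaluations. After $t$ evaluations, the last completed phase therefore has $k\ge t/224$, and

$$2\varepsilon_k\le4\sqrt d\,(224/t)^{3/2}\le(600\,d^{1/3}/t)^{3/2}.\qquad\square$$

*Proof of Theorem 2, upper bound.* Let $\kappa:=\min\{\ell,d-\ell\}$ and $\theta:=1200\,d^{1/3}$. Alternate the evaluations of Proposition 2 with evaluations on independent Gaussian vectors $g_i$, starting with the former. After $\kappa$ Gaussian vectors, almost surely either the $Pg_i$ span the range of $P$ or the $g_i-Pg_i$ span its kernel. From then on we use a best plan. Let $y_t$ be the plan after $t$ evaluations, with $y_0=v$. Its relative speed $\phi_t:=\nu/\|y_t\|_\infty\le1$ satisfies

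$$\phi_t\ge\frac1{1+(\theta/t)^{3/2}}\quad(t\ge1),\qquad\qquad\phi_t=1\quad(t\ge2\kappa).\tag{3}$$

Let $p_t$ be a positive multiple of the $(t+1)$-st vector to be evaluated, with $\|p_t\|_\infty\le\frac12(t+3)^{-2}$. Put $p_{-1}:=0$, $\sigma_0:=1$ and $\lambda_t:=(1-(t+2)^{-2})/\|y_t\|_\infty$.

- If $\lambda_t<\sigma_t$, apply $a_t=-\lambda_ty_t+p_t-p_{t-1}$ and set $\sigma_{t+1}:=\sigma_t-\lambda_t$.
- Otherwise, apply $a_t=-\sigma_ty_t-p_{t-1}$ and stop.

Both actions lie in $\mathcal A$. By induction, $v_t=\sigma_tv+Pp_{t-1}$. A step of the first kind therefore reveals $Pp_t$, and a step of the second kind arrives.

Suppose steps $0,\dots,n$ are all of the first kind. Then $\sum_{t\le n}\lambda_t<1$, and multiplying by $\nu$ gives

$$\sum_{t=1}^n\phi_t\le\nu+1.\tag{4}$$

By (3), (4) and $\int_0^\infty\min\{1,(\theta/x)^{3/2}\}\,dx=3\theta$,

$$n-\nu-1\le\sum_{t=1}^n(1-\phi_t)\le\min\{2\kappa,\ n,\ 3\theta\}.$$

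The lower bound in (3) is increasing in $t$, and it is at least $\frac12(t/\theta)^{3/2}$ for $t\le\theta$. Comparing (4) with an integral gives

$$\min\{n,\theta\}^{5/2}\le5(\nu+1)\theta^{3/2}\le10N\theta^{3/2}.$$

The controller arrives in at most $n+2$ steps for the largest such $n$, or in one step if there is none. Hence, almost surely,

$$T\le\nu+3+\min\big\{2\kappa,\ 3\theta,\ 3(10N)^{2/5}\theta^{3/5}\big\}.\qquad\square$$

### B.2 Proofs of the lower bound

*Proof of Proposition 3.* Append the query $Q\hat u$. We answer each of the $k+1$ queries by at most two *elementary* queries. We maintain the subspace $V$ on which $Q$ is known, together with subspaces $X'\subseteq V^\perp$ and $H'\subseteq(QV)^\perp$ that the transcript determines. Writing $u'$ for the projection of $u$ onto $V^\perp$, the invariant is

$$u'\in X',\qquad Qu'\in H',\qquad\dim X'+\dim H'\le\dim V^\perp+1.\tag{5}$$

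It holds initially with $V=\{0\}$, $X'=X$ and $H'=H$.

To answer $Qw$, discard the component of $w$ in $V$ and split the rest into a part in $X'$ and a part orthogonal to $X'$. Each non-zero part is normalized to a vector $f$, queried and added to $V$, in this order.

- If $f\in X'$, replace $X'$ by $X'\cap f^\perp$, and $H'$ by its projection onto $(Qf)^\perp$. The dimension of $X'$ drops by one.
- If $f\perp X'$, then $\langle u,f\rangle=0$ and $Qu'\perp Qf$. Replace $H'$ by $H'\cap(Qf)^\perp$. By Fact 1, its dimension almost surely drops by one.

Both updates preserve (5). A product with $Q^\top$ is treated in the same way, with $(X',Q,u)$ and $(H',Q^\top,Qu)$ exchanged. It adds $Q^\top f$ to $V$, and $\langle u,Q^\top f\rangle=\langle Qu,f\rangle$. There are at most $2(k+1)\le m/2$ elementary queries, and each lowers either dimension by at most one. So both dimensions stay at least $m/2$.

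Condition on the transcript before an elementary query $f\in X'$. By Fact 1 and (5), the space $X'\cap Q^\top H'$ almost surely has dimension at most one, and its law is invariant under the orthogonal group of $X'$. It contains $u'$, and $\|u'\|_2\le1$. Therefore

$$\mathbb E\big[\langle u,f\rangle^2\mid\text{transcript}\big]\le1/\dim X'\le2/m .$$

The same bound holds for transposed queries. The vectors added to $V$ are orthonormal, and $\hat u\in V$ at the end. Summing over the elementary queries proves the claim. □

*Proof of Theorem 2, lower bound.* Put $K:=\sqrt6/c_K$ and

$$t:=\big\lfloor c\min\{\ell,\ d-\ell,\ d^{1/3},\ N^{2/5}d^{1/5}\}\big\rfloor,\qquad m:=32t,\qquad N_0:=\min\{N,t/2\}.$$

We show $\Delta_{\rm pin}\ge t/8$ and may assume $t\ge1$. For a sufficiently small absolute $c$, and for either value of $N_0$,

$$m\le\ell,\qquad2m\le d-\ell,\qquad2^{13}K\,t\,m^{3/2}\le N_0\sqrt d.\tag{6}$$

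*Step 1: the instance.* Split actions as $a=(a',a'')\in\mathbb R^m\times\mathbb R^{d-m}$. Let $p:=\lfloor(d-m)/(2m)\rfloor$. As $3m\le d$, we have $p\ge1$ and $mp\ge d/6$. Let the rows of $D\in\mathbb R^{2m\times(d-m)}$ be the normalized indicators of disjoint groups of $p$ actuators. Put $F:=F_0D$, with $F_0$ from Fact 3. Then every $x\in\mathbb R^m$ can be written as

$$x=Fa'',\qquad a''\in\operatorname{range}D^\top,\qquad\|a''\|_\infty\le\frac{\|x\|_2}{c_K\sqrt{mp}}\le\frac{K\|x\|_2}{\sqrt d}.\tag{7}$$

Fix a matrix $B_2$ with $\ell-m$ orthonormal rows that are orthogonal to $\mathbb R^m\times\operatorname{range}D^\top$. It exists because $\ell-m\le d-3m$. Let $Q$ be uniformly random orthogonal of size $2m$, and let $(M_1\ \ M_2)$ be its first $m$ rows, split into square blocks. Define

$$Ba:=\big(M_1a'+M_2Fa'',\ B_2a\big),\qquad z_0:=\beta e_1,\qquad\beta:=\frac{N_0\sqrt d}{16K\sqrt m}.$$

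The rows of $B$ are orthonormal, so $B^+=B^\top$.

*Step 2: the fast route.* Almost surely $M_2$ is invertible. Put $x^*:=M_2^{-1}e_1$ and $u:=(0,x^*)/\|x^*\|_2$. Then $u$ spans $X\cap Q^\top H$ for $X:=\{0\}\times\mathbb R^m$ and $H:=\mathbb Re_1\times\mathbb R^m$.

The vector $Qu$ spans a uniformly random line in $H$, and its first coordinate is $1/\|x^*\|_2$. A coordinate of a uniform unit vector in $\mathbb R^{m+1}$ has second moment $1/(m+1)$ and density at most $\sqrt m/2$. Hence

$$\Pr\big(\|x^*\|_2\le\sqrt m/4\big)\le\tfrac1{16},\qquad\Pr\big(\|x^*\|_2\ge\lambda\big)\le\sqrt m/\lambda\quad(\lambda>0).$$

Let $g$ be an independent standard Gaussian vector in $\mathbb R^m$. By rotation invariance, $\|M_2^{-1}g\|_2$ has the law of $\|g\|_2\|x^*\|_2$, so it is at least $\lambda$ with probability at most $m/\lambda$. Given $M_2$, it is at least $\|M_2^{-1}\|/2$ with probability at least $1/2$. Taking $\lambda=32m$ gives $\Pr(\|M_2^{-1}\|\ge64m)\le1/16$. With probability at least $13/16$, we thus have

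$$\sqrt m/4\le\|x^*\|_2\le16\sqrt m,\qquad\|M_2^{-1}\|\le64m.\tag{8}$$

Applying (7) to $\beta x^*$ gives a vector $(0,a'')$ that $B$ maps to $z_0$. So (8) implies $\|z_0\|_B\le N_0$.

*Step 3: arriving reveals the route.* Fix a deterministic controller, and let it apply the zero action after arrival. Each new pair $(z_i,v_i)$ can be computed from one product with $Q$ and one with $Q^\top$. The sum $\bar a:=a_0+\dots+a_{t-1}$, and with it $\hat x:=-F\bar a''$, is therefore computable from $2t$ products. Let $\hat u:=(0,\hat x)/\|\hat x\|_2$, or $\hat u:=0$ if $\hat x=0$. Proposition 3 gives $\mathbb E\langle u,\hat u\rangle^2\le12t/m=3/8$, so

$$\Pr\big(\langle u,\hat u\rangle^2\ge3/4\big)\le1/2.\tag{9}$$

If $T\le t$, then $\beta e_1+M_1\bar a'+M_2F\bar a''=0$, that is, $\hat x=\beta x^*+M_2^{-1}M_1\bar a'$. We have $\|M_1\|\le1$ and $\|\bar a'\|_2\le t\sqrt m$. Under (8), condition (6) then gives

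$$\|\hat x-\beta x^*\|_2\le64\,t\,m^{3/2}\le\frac{N_0\sqrt d}{128K}\le\tfrac12\|\beta x^*\|_2 .$$

This forces $\langle u,\hat u\rangle^2\ge3/4$. By (9), the event that (8) holds and $T>t$ has probability at least $13/16-1/2>1/4$. Lemma 1 completes the proof. □

*Proof of Corollary 1.* Our controllers do not depend on $N$. On each instance we may therefore apply their bounds with $N=\lceil\|z_0\|_B\rceil$ and divide by $N$. Conversely, on instances with $\|z_0\|_B\le1$ the ratio equals one plus the expected excess, so the lower bounds for $N=1$ apply. □

### B.3 Remarks and examples

*Remark 2 (Planners).* Suppose the controller may also multiply $q$ vectors of its choice by $B$ or $B^\top$ in every step. This covers sampled transitions and gradients through the model. It also covers the damped pseudoinverse, which equals $B^\top/(1+\varepsilon)$ on our instance. Each such product costs one product with $Q$ or $Q^\top$. The same proof with $m=32(q+1)t$ gives the lower bound of Theorem 2, with a constant that depends on $q$.

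**Example 1 (The closed-form policy).** Each step of the closed-form policy shrinks $v_t$ along its ray, so it arrives after exactly $\lceil\|v_0\|_\infty\rceil$ steps. Let $1\le\ell<d$, and let the first row of $B$ be $b=(1+\sqrt d,1,\dots,1)$. Choose the other $\ell-1$ rows linearly independent and orthogonal to $e_1$ and to the all-ones vector $\mathbf 1$. The start $z_0=NB\mathbf 1$ has $\|z_0\|_B=N$, because its first coordinate is $N\|b\|_1$. Since $\|b\|_2^2=2\langle b,\mathbf 1\rangle$, we get $v_0=Nb/2$. The policy therefore takes $\lceil N(1+\sqrt d)/2\rceil$ steps.
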